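# Choquet Integrals as Small-Noise Error Exponents of Max/Min Predictive Modular Fuzzy Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The max/min *PREdictive MOdular Fuzzy System* (PREMOFS) of Petridis and Kehagias is known to classify a time series correctly when the best predictor wins at every time step. We ask how often it errs when noise breaks this condition. The source is a stable system, driven by a stationary input and by Gaussian innovations of small amplitude $\epsilon$; its exact predictor belongs to the bank. To the input we attach a fuzzy measure built from escape rates. Let $I$ be the smallest Choquet integral, against this measure, of the noise-free squared error of a wrong predictor. Under a decoupling condition, the long-run error rate is at most $\exp(-(I+o(1))/2\epsilon^2)$. The bound is exact if, in addition, a positive correlation condition holds and either no error window is used or the noise-free errors can be arbitrarily small. This determines the exponent for every stable linear system with centered Gaussian ARMA input, every finite bank of linear predictors containing the exact one, and every window. For these systems no window improves on the one-step error. For a scalar white Gaussian noise-free error of variance $D$, the exponent falls from $(1+2/\pi)D$ with no window to $(3-e)D$ in the limit of long windows.

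## 1 Introduction

This paper concerns the *error rate* of a fuzzy time series classifier. A PREMOFS [1] runs one predictor per candidate source and turns their errors into membership grades. In the max/min version each grade is replaced by the minimum of its old value and a new predictive score. All grades are then divided by the largest one.

Theorem 2 of [1] proves correct classification on the assumption that, at *all* times, the windowed error of one predictor lies below the others by a fixed margin. Under that assumption one could simply pick the smallest current error, so the theorem does not show what the recursion contributes. Moreover, the assumption fails under Gaussian noise. We therefore ask: *how often is the max/min PREMOFS wrong, and which measure of distance between predictors decides this?*

For the sum/product PREMOFS and its probabilistic relatives [2], the relevant distance is the mean square error. For the max/min PREMOFS, in the small-noise setting described below, it is a *Choquet integral* [3, 4] of the squared error. The underlying fuzzy measure is not chosen by the designer. It is determined by how hard it is for the input to avoid a given set for a long time. For the one-step error, the integral equals the maximum squared error when the input is periodic. For independent scalar errors it equals the expected maximum of *two* squared errors.

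The proof starts from the observation that the algorithm is a system of infinite-server queues, and that a misclassification is the emptying of a wrong queue. The closest earlier work is therefore in queueing theory. Glynn [5] and Blanchet, Chen and Lam [6] prove large deviation theorems for one such queue in heavy traffic, with renewal arrivals and independent, identically distributed (i.i.d.) service times. Their formulas, evaluated formally at the empty state, give the special case (9) below. Jansen et al. [7] allow a random environment, given which the arrivals are Poisson. These results do not cover PREMOFS. Here service times are serially dependent and correlated with the arrivals, and the arrivals are triggered by the queues themselves.

Escape rates come from the theory of open dynamical systems [8]. For Gaussian processes they are the ball exponents studied in [9]. Error exponents of likelihood tests for dynamical sources, as the sample size grows, are treated in [10]. We know of no earlier formula for the error rate of the max/min recursion.

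Section 2 describes the algorithm and the source, and Section 3 introduces the fuzzy measure. Section 4 states the theorems, Section 5 discusses them, and Section 6 gives examples. Section 7 concludes. The proofs are in the Appendix.

## 2 Classification by Max/Min Inference

The observations $X_t\in R^n$, $t\in\mathbb Z$, are generated by the $m$-th of $K\ge2$ sources:

$$X_t=f(X_{t-1},\dots,X_{t-M},U_t;\theta_m)+\epsilon\,\xi_t. \tag{1}$$

The input $U$ is stationary, ergodic and known to the predictors. The $\xi_t$ are i.i.d. standard Gaussian vectors, independent of $U$. Predictor $k$ has error $e_t^k=X_t-f(X_{t-1},\dots,X_{t-M},U_t;\theta_k)$, so $e_t^m=\epsilon\xi_t$. For a fixed window $N\ge0$ put

$$d_t^k=\frac1{N+1}\sum_{j=0}^N|e_{t-j}^k|^2. \tag{2}$$

**Max/Min PREMOFS Algorithm.** Start from $0<\mu_0^k\le1$, and for $t=1,2,\dots$ set

$$\mu_t^k=\frac{\mu_{t-1}^k\wedge e^{-d_t^k/\sigma^2}}{\bigvee_{l=1}^K\big(\mu_{t-1}^l\wedge e^{-d_t^l/\sigma^2}\big)}. \tag{3}$$

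This is eq.(20) of [1], up to a rescaling of $\sigma$; no threshold is applied. We call $t$ an *error time* if $\mu_t^k=1$ for some $k\ne m$, so ties count as errors. Let $\overline P_\epsilon$ and $\underline P_\epsilon$ be the upper and lower limits, as $T\to\infty$, of the fraction of error times in $[1,T]$.

Put $x_t^k=-\sigma^2\log\mu_t^k$, $S_0=0$, $H_0^k=x_0^k$, and

$$H_t^k=H_{t-1}^k\vee(S_{t-1}+d_t^k),\qquad S_t=\min_kH_t^k. \tag{4}$$

Taking logarithms in (3) shows by induction that $x_t^k=H_t^k-S_t$. Thus $t$ is an error time exactly when $H_t^k=S_t$ for some $k\neq m$.

Eq.(4) describes $K$ infinite-server queues with a common, nondecreasing clock $S$. At clock time $S_{t-1}$, queue $k$ receives a customer with service time $d_t^k$, and it is then due to empty at $H_t^k$. The first queue to empty is the decision, and its emptying triggers the next arrivals. A similar recursion appears in the GreedyDual caching rule [11].

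Our standing assumption says that the source forgets old noise.

**A1** For $k\ne m$, $\;e_t^k=\delta_t^k+\epsilon\xi_t+\psi_t^k$. Here $\delta_t^k$ is a time-invariant function of $U$ which does not depend on $\epsilon$, and $Ee^{c|\delta_t^k|}<\infty$ for some $c>0$. The remainder $\psi_t^k$ is a time-invariant function of $U$ and $\xi_{t-1},\xi_{t-2},\dots$, and for constants $C$ and $0<\rho<1$,
$$|\psi_t^k|\le C\epsilon\sum_{j\ge1}\rho^j|\xi_{t-j}|.$$

Thus $\delta_t^k$ is the *noise-free error* of predictor $k$. The bound on $\psi$ holds when (1) is a stable linear system or a contraction, and the predictors are Lipschitz in the past observations.

## 3 The Escape Measure

Let $A$ be a measurable set of input trajectories. Let $A_t$ be the event that the input, shifted by $t$, lies in $A$. Define

$$\gamma(A)=\liminf_{T\to\infty}-\frac1T\log P(\text{none of }A_1,\dots,A_T\text{ occurs}),\qquad \nu(A)=1-e^{-2\gamma(A)/n}. \tag{5}$$

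The number $\gamma(A)\in[0,\infty]$ is the escape rate through $A$. The set function $\nu$ is monotone, vanishes on the empty set and equals one on the whole space. In this sense it is a fuzzy measure, and we call it the *escape measure*. It depends only on the input and on $n$.

The noise-free counterpart of (2) is

$$Y_t^k=\frac1{N+1}\sum_{j=0}^N|\delta_{t-j}^k|^2. \tag{6}$$

Write $\gamma^k(u)=\gamma(Y_0^k>u)$. The Choquet integral of $Y_0^k$, and its minimum over the wrong predictors, are

$$I_N^k=\int_0^\infty\nu(Y_0^k>u)\,du,\qquad I_N=\min_{k\ne m}I_N^k. \tag{7}$$

Two conditions, each required for all $k\ne m$, control the dependence in the input.

**A2** (*decoupling*) For any $h>0$, levels $u_1,\dots,u_J\geq0$ and finite numbers $0\le c_j\le\gamma^k(u_j+h)$,

$$P(Y_t^k\le u_j\text{ for all }t\in L_j,\ j\le J)\le\exp\Big(-\sum_jc_j|L_j|+o(T)\Big), \tag{8}$$

uniformly over disjoint, possibly empty, intervals $L_1,\dots,L_J\subset[1,T]$.

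**A3** (*positive correlation*) There is $\kappa\in(0,1]$ such that $P(B\cap B')\ge\kappa P(B)P(B')$ whenever $B$ and $B'$ are finite intersections of events $\{Y_t^k\le u_t\}$, with times $t\le0$ in $B$ and $t\geq1$ in $B'$.

Under **A3**, Fekete's lemma shows that the lower limit defining $\gamma^k(u)$ is a limit, and that $\gamma^k(u)\le-\log\big(\kappa P(Y_0^k\le u)\big)$.

## 4 The Error Rate

### 4.1 Upper and lower bounds

**Theorem 1** *Assume **A1** and **A2**. If $0<I<I_N$, then for all sufficiently small $\epsilon$, almost surely,*
$$\overline P_\epsilon\le e^{-I/2\epsilon^2}.$$

**Theorem 2** *Assume **A1** and **A3**. Assume also that $N=0$, or that $\operatorname{ess\,inf}Y_0^k=0$ for all $k\neq m$. If $I>I_N$, then for all sufficiently small $\epsilon$, almost surely,*
$$\underline P_\epsilon\ge e^{-I/2\epsilon^2}.$$
*Under **A1** alone, with $N=0$, the same bound holds for every $I>\min_{k\ne m}\operatorname{ess\,sup}|\delta_0^k|^2$.*

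When the conclusions of both theorems hold for $I_N$, we say that *the error exponent is $I_N$*.

The formula can be explained informally. For queue $k$ to empty after a further clock time $u$, the input must avoid $\{Y^k>u\}$. This costs $\gamma=\gamma^k(u)$ per step in log-probability. The noise can shorten the wait by raising its variance $z$-fold, which costs $\frac n2(z-1-\log z)$ per step and advances the clock by $nz\epsilon^2$ per step. The best choice is $z=e^{2\gamma/n}$. The resulting cost per unit of clock time is $\nu(Y^k_0>u)/2\epsilon^2$, and integration over $u$ gives (7).

### 4.2 Sources covered

**Theorem 3** *Conditions **A2** and **A3** hold, for every $N$, if each $\delta^k$ is of one of the following types:*

*(a) an i.i.d. sequence;*

*(b) a moving average $\sum_ja_jW_{t-j}$ of i.i.d. standard Gaussian vectors, with geometrically decaying matrices $a_j$;*

*(c) $|\delta_t^k|=g(W_t,W_{t-1},\dots)$, where the $W_t$ are i.i.d. in $[0,1]$ and $g$ is continuous in the product topology and nondecreasing in each argument.*

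*If instead $\delta^k_t$ is a continuous function of the state of a minimal homeomorphism of a compact metric space, as for periodic and quasiperiodic inputs, then **A2** holds and $I_N^k=\max Y_0^k$.*

In case (b) we always have $\operatorname{ess\,inf}Y_0^k=0$. Theorems 1–3 therefore give the following.

**Corollary** *Let (1) be a stable linear system with a centered stationary Gaussian ARMA input, and let all predictors be linear. Then the error exponent is $I_N$, for every $K$ and $N$. Under **A1** with $N=0$, the exponent is also $I_0$ in each case of Theorem 3.*

### 4.3 The effect of the window

**Theorem 4** *Assume **A1**, and let $\delta^k$ be of type (a), (b) or (c). Put $D=E|\delta_0^k|^2$ and*
$$\Gamma(u)=\inf_{T\ge1}-\frac1T\log P\Big(\sum_{t=1}^T|\delta_t^k|^2\le uT\Big).$$
*Then $I_N^k\le I_0^k$ for every $N$, and*
$$\lim_{N\to\infty}I_N^k=\int_0^D\big(1-e^{-2\Gamma(u)/n}\big)\,du\le D.$$

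## 5 General Considerations

**A. Value of the Recursion.** Take the scalar source $X_t=\theta_mU_t+\epsilon\xi_t$ with white Gaussian input, and consider the rule that simply picks the smallest $d_t^k$. It errs whenever $|\delta_s^k|\le\epsilon$ and $\xi_s\operatorname{sgn}\delta_s^k\le-1$ throughout the window. Its error rate is therefore at least a constant times $\epsilon^{N+1}$. The recursion (3) turns this power law into exponential decay in $\epsilon^{-2}$.

**B. Window Length.** A window of about 50 steps is recommended in [1]. For the systems of the Corollary, Theorem 4 shows that $N=0$ gives the best exponent. The recursion remembers the large errors of a wrong predictor, and averaging flattens them. This is a statement about $\epsilon\to0$ with $N$ fixed. At moderate noise a window may still help.

**C. The Extra Condition in Theorem 2.** It cannot be dropped. Let $K=2$, $\psi=0$ and $\delta^k_t\equiv\delta\ne0$, so that $I_N=|\delta|^2$. The difference $d_0^k-d_0^m$ is Gaussian with mean $|\delta|^2$ and variance $4\epsilon^2|\delta|^2/(N+1)$. By Lemma 3 of the Appendix, the bound of Theorem 1 then holds for all $I<(N+1)|\delta|^2/4$. This exceeds $I_N$ when $N\ge4$.

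**D. Scale Factor.** By (4), $\sigma$ affects the decisions only through the initial values $H_0^k$. Neither $\sigma$ nor $\mu_0^k$ affects the exponent.

## 6 Examples

We take $K=2$, assume **A1**, and drop the superscript $k$.

### 6.1 Independent errors

For i.i.d. $\delta_t$ and $N=0$, the escape rate is $-\log P(|\delta_0|^2\le u)$. Hence

$$I_0=\int_0^\infty\Big(1-P(|\delta_0|^2\le u)^{2/n}\Big)\,du. \tag{9}$$

This equals $E\max(\delta_1^2,\delta_2^2)$ for $n=1$, and the mean square error for $n=2$.

### 6.2 White Gaussian errors

Let $n=1$ and let $\delta_t$ be white Gaussian with variance $D$. The variables $\delta_1\pm\delta_2$ are independent, so $E|\delta_1^2-\delta_2^2|=4D/\pi$. Therefore

$$I_0=(1+2/\pi)D\approx1.637\,D.$$

By Cramér's theorem, $\Gamma(vD)=\frac12(v-1-\log v)$ for $0<v\le1$. Theorem 4 gives

$$\lim_{N\to\infty}I_N=D\int_0^1(1-ve^{1-v})\,dv=(3-e)D\approx0.282\,D.$$

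Long windows thus lose a factor of 5.8 in the exponent, or 7.6 dB.

### 6.3 Sinusoidal errors

Let $\delta_t=\sqrt{2D}\cos(\omega t+\varphi)$, with $\omega/\pi$ irrational and $\varphi$ uniform. Then $I_0=2D$. For independent random signs $\delta_t=\pm\sqrt D$, we get $I_0=D$. Together with 6.2, this gives three sources with the same mean square error and three different exponents.

### 6.4 A first-order system with binary input

Let $X_t=\frac12X_{t-1}+\frac12U_t+\epsilon\xi_t$, where the $U_t$ are independent fair bits. Let the wrong predictor have pole $\frac12-\Delta$. Then $\delta_t=\Delta\sum_{j\ge1}2^{-j}U_{t-j}$, which is of type (c). Read backwards in time, $\delta_t/\Delta$ is an orbit of the map $x\mapsto2x \bmod 1$. Hence

$$I_0=\Delta^2\int_0^12a\big(1-e^{-2\lambda(a)}\big)\,da,$$

where $\lambda(a)$ is the escape rate of Lebesgue measure under this map through the hole $(a,1)$. The survivor sets of these holes were studied by Urbański [12].

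## 7 Conclusion

For stable sources with small Gaussian innovations, we have obtained three results on the max/min PREMOFS.

1. Under **A2**, its error exponent is at least a Choquet integral against the escape measure.
2. Under the further conditions of Theorem 2, the exponent equals this integral.
3. For linear systems with Gaussian ARMA input, a window never raises the exponent.

Some cases are not settled here. We have not found the exact exponent when $N\geq1$ and the windowed noise-free error is bounded away from zero. Condition **A1** also excludes noise that is fed back through a chaotic map, and measurement noise in the arguments of the true predictor. In particular, the theorems do not apply to the logistic experiments of [1].

## A Appendix

Throughout, $c,c'$ denote positive constants that do not depend on $\epsilon$. The process $(U,\xi)$ is ergodic, because $\xi$ is i.i.d. and independent of $U$. Long-run averages of its time-invariant functions therefore equal their expectations.

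Put $Y^m=0$. By **A1** and the triangle inequality, for every $k$,

$$\Big|\sqrt{d_t^k}-\sqrt{Y_t^k}\Big|\le w_t\doteq C_1\epsilon\sum_{j\ge0}\rho^j|\xi_{t-j}|,\qquad C_1=(C\vee1)\rho^{-N}. \tag{10}$$

Given $\eta>0$, call time $t$ *quiet* if $w_t\le\eta$, and *loud* otherwise.

**Lemma 1** *For each $\eta>0$ there is $c>0$ such that, for small $\epsilon$ and every $q\geq1$, an interval of at most $\epsilon^{-9}$ steps contains $q$ or more loud times with probability at most $2e^{-cq/\epsilon^2}$.*

**Proof:** Put $\eta'=(1-\rho)\eta/2C_1$ and $\zeta_s=(\epsilon|\xi_s|-\eta')^+$. At a loud time, $(1-\rho)\sum_j\rho^j\zeta_{t-j}>\eta'$. Summing over the interval, $q$ loud times force $\sum_sa_s\zeta_s\ge q\eta'$. Here the weights are deterministic, $0\le a_s\le1$ and $\sum_s a_s\le\epsilon^{-9}$.

Since $\eta'\zeta_s\le\epsilon^2|\xi_s|^2/4$, for small $\epsilon$ we have
$$Ee^{\eta'\zeta_s/\epsilon^2}\le1+E\big[e^{|\xi_s|^2/4};\,\epsilon|\xi_s|>\eta'\big]\le1+\epsilon^9/2.$$
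Independence and Jensen's inequality give $E\exp(\eta'\sum_s a_s\zeta_s/\epsilon^2)\le2$. Markov's inequality proves the claim with $c=\eta'^2$. •

Call $t\ge\ell$ a *$(k,\ell,Q)$-stale* time if $H_t^k=H_{t-\ell}^k$ and $S_t-S_{t-\ell}\ge Q$.

**Lemma 2** *For $\ell\geq1$ and $Q>0$, the upper frequency of $(k,\ell,Q)$-stale times is almost surely at most $(\ell/Q)\,E[d_0^k;\,d_0^k\ge Q]$.*

**Proof:** For stale $t$, $H_t^k$ equals $H_0^k$ or $S_{r-1}+d_r^k$ for some $1\le r\le t-\ell$. Since $S_t\le H_t^k$, the interval $[S_{t-\ell},S_t]$ lies in $[0,H_0^k]$ or in $[S_{r-1},S_{r-1}+d_r^k]$. In the second case $d_r^k\ge Q$.

For $t$ in one residue class modulo $\ell$, the intervals $[S_{t-\ell},S_t]$ have disjoint interiors. So the number of stale $t\le T$ is at most
$$\frac\ell Q\Big(H_0^k+\sum_{r=1}^Td_r^k\,1\{d_r^k\ge Q\}\Big).$$
Divide by $T$ and apply the ergodic theorem. •

The next lemma removes the feedback from the decisions to the clock. Put $R=\lceil\epsilon^{-3}\rceil$ and

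$$F_t^k=\Big\{d_s^k\le\eta^2+\sum_{r=s}^td_r^m\ \text{ for all }s\in(t-R,t]\Big\}.$$

**Lemma 3** *Assume **A1** and $I_N>0$. For any $I>0$ and $\eta>0$, and for small $\epsilon$, almost surely*
$$\overline P_\epsilon\le e^{-I/2\epsilon^2}+\epsilon^{-4}\sum_{k\ne m}P(F_0^k).$$

**Proof:** Choose $b>0$ with $\gamma^k(4b)>0$ for all $k\ne m$. Decreasing $\eta$ shrinks $F_0^k$, so we may assume $\eta^2\le b$. At a quiet time $s$, (10) shows that $d_s^m\le\eta^2$, and that $Y_s^k>4b$ implies $d_s^k>b$.

Fix an integer $q$ and put $W=q(q+1)R$. Split $(t-W,t]$ into $q$ stretches, each consisting of $q+1$ blocks of length $R$. Let $B_t$ be the event that $(t-W,t]$ contains at least $q$ loud times, or that some $Y^k$ with $k\ne m$ stays at or below $4b$ throughout some block. By Lemma 1 and (5),
$$P(B_t)\le2e^{-cq/\epsilon^2}+Kq(q+1)e^{-c'R}.$$

Let $t>W$ be an error time at which $B_t$ does not occur. Then some stretch $(p-qR,p+R]$ is entirely quiet. There are two cases.

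*Case 1: $x_p^m>\eta^2$.* Suppose $H^m$ increased during $(p-qR,p]$. The last such step $s$ would give $H_p^m=S_{s-1}+d_s^m\le S_p+\eta^2$, a contradiction. So $H^m$ is constant on $[p-qR,p]$ and exceeds $S$ there. Hence $S_s=\min_{k\ne m}H_s^k$ on this interval.

In each of its $q$ blocks, every $k\ne m$ has $d_s^k>b$ at some step. By (4), each block raises $S$ by at least $b$. Thus $p$ is $(m,qR,qb)$-stale.

*Case 2: $x_p^m\le\eta^2$.* Since $x_s^m\le x_{s-1}^m\vee d_s^m$, we have $x_s^m\le\eta^2$ on $[p,p+R]$. Let $t'$ be the first error time in $[p+R,t]$, with $H_{t'}^k=S_{t'}$ and $k\ne m$. At times without error $x^m=0$. So $x_{s-1}^m\le\eta^2$ for all $s\in(t'-R,t']$.

Eq.(4) gives $H_r^m\le H_{r-1}^m+d_r^m$. Therefore, for these $s$,
$$S_{s-1}+d_s^k\le H_{t'}^k\le H_{t'}^m\le S_{s-1}+x_{s-1}^m+\sum_{r=s}^{t'}d_r^m.$$
Thus $F_{t'}^k$ occurs.

Both $p$ and $t'$ lie in $(t-W,t]$. Counting error times and using Lemma 2,
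$$\overline P_\epsilon\le P(B_0)+\frac{WR}b\,E[d_0^m;\,d_0^m\ge qb]+W\sum_{k\ne m}P(F_0^k).$$
By Jensen's inequality $Ee^{d_0^m/4\epsilon^2}\le2^{n/2}$, so the expectation above is $O(e^{-qb/8\epsilon^2})$. Take $q$ large, and note that $W\le\epsilon^{-4}$ for small $\epsilon$. •

**Proof of Theorem 1:** Fix $I<I'<I_N$ and $k\ne m$. We bound $P(F_0^k)$.

The integrand in (7) is nonincreasing. So we can choose $h>0$, $J$ and finite numbers $c_1\ge\dots\ge c_J>0$ such that
$$c_j\le\gamma^k((j+2)h),\qquad h\sum_{j\le J}\lambda_j>I',\qquad\text{where }\lambda_j=1-e^{-2c_j/n}.$$
Take $\eta$ so small that $\eta+\sqrt{\eta^2+jh}\le\sqrt{(j+1)h}$ for $j\le J$. Take $q$ with $cq>I'$, where $c$ comes from Lemma 1. Put $T=\lceil I'/(c_J\epsilon^2)\rceil$, which is at most $R$ for small $\epsilon$.

Measure the noise energy backwards from time 0:
$$V_i=\epsilon^2\sum_{l=0}^{i-1}|\xi_{-l}|^2,\qquad\tau_j=\min\{i\geq0:V_i\ge jh\}.$$
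We have $\sum_{r=-i}^0d_r^m\le V_{i+N+1}$. So, on $F_0^k$, eq.(10) gives $Y_{-i}^k\le(j+1)h$ whenever $0\le i<T$, $\;i+N+1<\tau_j$ and $-i$ is quiet.

Condition on a noise sequence with fewer than $q$ loud times in $(-T,0]$. From the index interval $[\tau_{j-1}\wedge T,\tau_j\wedge T)$ delete the last $N+1$ indices, and those $i$ for which $-i$ is loud. At most $q$ intervals remain, and on them $F_0^k$ forces $Y^k_{-i}\le(j+1)h$. The input is independent of the noise. So **A2**, applied to these at most $qJ$ intervals, gives

$$P(F_0^k\mid\xi)\le\exp\Big(-\sum_jc_j(\tau_j\wedge T-\tau_{j-1}\wedge T)+o(T)\Big)\le e^{o(T)}\big(e^{-c_JT}+e^{-\Sigma}\big), \tag{11}$$

where $\Sigma=\sum_jc_j(\tau_j-\tau_{j-1})$ and the $o(T)$ term does not depend on $\xi$.

To bound $Ee^{-\Sigma}$, let $\bar\lambda(v)=\lambda_j$ and $\bar c(v)=c_j$ on $[(j-1)h,jh)$. Let both vanish for $v\ge Jh$, and put $\phi(v)=\int_0^v\bar\lambda$. Since $\bar\lambda$ is nonincreasing,
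$$\phi(V_{i+1})-\phi(V_i)\le\bar\lambda(V_i)\,\epsilon^2|\xi_{-i}|^2.$$
Also $Ee^{\lambda_j|\xi_0|^2/2}=(1-\lambda_j)^{-n/2}=e^{c_j}$. Hence
$$\exp\Big(\frac{\phi(V_i)}{2\epsilon^2}-\sum_{l<i}\bar c(V_l)\Big),\qquad i=0,1,\dots,$$
is a nonnegative supermartingale that starts at one. Stopping it at $\tau_J$ gives
$$Ee^{-\Sigma}\le\exp\Big(-\frac h{2\epsilon^2}\sum_j\lambda_j\Big)\le e^{-I'/2\epsilon^2}.$$

By (11) and Lemma 1, $P(F_0^k)\le e^{-(I'+o(1))/2\epsilon^2}$. Now apply Lemma 3 with $I'$ and with the smallest of the values of $\eta$ chosen for the various $k$. •

**Proof of Theorem 2:** Fix $k\neq m$ with $I_N^k=I_N$, and write $Y,\gamma$ for $Y^k,\gamma^k$. Put $u_*=\operatorname{ess\,inf}Y_0$. Then $\gamma$ is infinite on $[0,u_*)$ and, by **A3**, finite on $(u_*,\infty)$. We construct an event $G$ that empties queue $k$, and then estimate its probability.

*Step 1: the event.* Fix $h\in(0,1)$ and an integer $J$. Define levels
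$$u_j=u_*+(j+1)h\quad(1\le j\le J+1),\qquad u_{j+1}=2u_j\quad(j>J).$$
For $j\le J$ put $y_j=u_j-h$ and $z_j=e^{2\gamma(y_j)/n}$. For $j>J$ put $y_j=u_j/4$ and $z_j=1$. Choose $\eta\le h$ so small that $(\sqrt{y_j}+\eta)^2\le u_j$ for all $j$.

Let $Q=\epsilon^{-6}$, and let $J'=O(\log(1/\epsilon))$ be the first index with $u_{J'}\ge Q$. Going backwards from time 0, lay down consecutive blocks $L_1\ni0,L_2,\dots,L_{J'}$ of lengths
$$\ell_j=\Big\lceil\frac{(1+h)(u_{j+1}-u_j)}{nz_j\epsilon^2}\Big\rceil.$$
Together with the times $1,\dots,N+1$ they form an interval $L$ of length $R'=O(\epsilon^{-8})$.

For $1\le s\le N+1$ put $v_s=\delta_s^k+\psi_s^k$ and $\beta_s=|v_s|\vee\sqrt{u_1}$. Let $\hat v_s=v_s/|v_s|$, or a fixed unit vector if $v_s=0$. Let $G$ be the intersection of three events:

- $G_1$: $Y_s\le y_j$ on each $L_j$, and $Y_s\le y_1$ for $1\le s\le N+1$.
- $G_2$: every time in the blocks is quiet, and $\epsilon^2\sum_{s\in L_j}|\xi_s|^2\ge u_{j+1}-u_j$ for each $j$.
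- $G_3$: $|\epsilon\xi_s+(\beta_s+\eta)\hat v_s|\le\eta$ for $1\le s\le N+1$.

We claim that on $G$

$$d_s^k\le\sum_{r=s}^{N+1}d_r^m\quad\text{for all }s\in L,\qquad\sum_{r\in L}d_r^m\ge Q. \tag{12}$$

Indeed, $G_3$ gives $\langle\epsilon\xi_s,\hat v_s\rangle\le-\beta_s$. Hence $|e_s^m|^2\ge u_1$ and $|e_s^k|\le|e_s^m|$ for $1\le s\le N+1$. It follows that $d_{N+1}^m\ge u_1$ and $d_{N+1}^k\le d_{N+1}^m$.

By (10), $d_s^k\le u_j$ on $L_j$, and in particular $d_0^k\le u_1$. So for $1\le s\le N$,
$$d_s^k\le d_s^m+d_0^k\le d_s^m+d_{N+1}^m.$$
Finally, for $s\in L_j$,
$$\sum_{r=s}^{N+1}d_r^m\ge u_1+\epsilon^2\sum_{r=s}^0|\xi_r|^2\ge u_j\ge d_s^k.$$
The case $j=J'$ also gives the second part of (12).

*Step 2: its probability.* Let $p_\ell(y)=P(Y_1,\dots,Y_\ell\le y)$. By **A3**,
$$P(G_1)\ge\kappa^{J'}p_{N+1}(y_1)\prod_jp_{\ell_j}(y_j).$$
For $j\le J$ we have $-\log p_{\ell_j}(y_j)=\ell_j\gamma(y_j)+o(\epsilon^{-2})$.

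For $j>J$ put $\pi_j=P(Y_0>y_j)$, which is at most $1/4$ when $J$ is large. A union bound gives $p_\ell(y_j)\ge1/2$ for $\ell\le1/(2\pi_j)$. Cutting $L_j$ into such pieces and using **A3** gives $p_{\ell_j}(y_j)\ge(\kappa/2)^{1+4\pi_j\ell_j}$. Moreover,
$$\sum_{j>J}\pi_j\ell_j\le3\epsilon^{-2}\sum_{j>J}u_jP(4Y_0>u_j)\le24\,\epsilon^{-2}E[Y_0;\,4Y_0>u_{J+1}].$$
The last expectation tends to zero as $J\to\infty$. So, given $h$, we can fix $J$ such that

$$-\log P(G_1)\le\sum_{j\le J}\ell_j\gamma(y_j)+h\epsilon^{-2}+o(\epsilon^{-2}). \tag{13}$$

Next let $P'$ be the law under which the noise on each $L_j$ has its variance multiplied by $z_j$. By Chebyshev's inequality, each energy constraint in $G_2$ fails with $P'$-probability $O(\epsilon^2)$, uniformly in $j$. By Lemma 1 with $\eta/\sqrt{z_1}$ in place of $\eta$, the blocks are quiet with $P'$-probability tending to one. Hence $P'(G_2)\to1$.

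The relative entropy of $P'$ with respect to $P$ is
$$\mathcal K=\sum_{j\le J}\frac{n\ell_j}2(z_j-1-\log z_j)=O(\epsilon^{-2}).$$
The entropy inequality $-\log P(G_2)\le(\mathcal K+\log2)/P'(G_2)$ gives $-\log P(G_2)\le\mathcal K+o(\epsilon^{-2})$. The events $G_1$ and $G_2$ are independent, and $\frac n2\log z_j=\gamma(y_j)$ for $j\le J$. Adding (13),

$$-2\epsilon^2\log P(G_1\cap G_2)\le(1+h)\,h\sum_{j\le J}(1-z_j^{-1})+2h+o(1)\le(1+h)(I_N-u_*)+2h+o(1). \tag{14}$$

The last step holds because $1-z_j^{-1}=\nu(Y_0>u_*+jh)$ and the integrand in (7) equals one below $u_*$.

For $G_3$, reveal $\xi_1,\dots,\xi_{N+1}$ in turn. Each $v_s$ is determined by the input and the earlier noise. Bounding the Gaussian density on a ball shows that, for small $\epsilon$, the $s$-th constraint has conditional probability at least $\exp(-(\beta_s+2\eta)^2/2\epsilon^2)$. It remains to bound the $\beta_s$ on $G_1\cap G_2$.

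- If $N=0$, then $|v_1|\le\sqrt{y_1}+w_0\le\sqrt{u_1}$, so $\beta_1^2=u_*+2h$.
- If $N\ge1$, then $u_*=0$ and $|\delta_s^k|\le\sqrt{(N+1)h}$. As long as the earlier constraints hold, $|\psi_s^k|\le\eta+C\sum_{1\le r<s}(\beta_r+2\eta)$. By induction $\beta_s=O(\sqrt h)$.

In both cases
$$-2\epsilon^2\log P(G_3\mid G_1\cap G_2)\le u_*+C_2h,$$
with $C_2$ independent of $h$, $J$ and $\eta$. Fix $I'\in(I_N,I)$. Combining this with (14) and taking $h$ small, we obtain $P(G)\ge e^{-I'/2\epsilon^2}$ for small $\epsilon$.

*Step 3: from the event to errors.* Suppose that the translate of $G$ ending at time $t>R'$ occurs, and that $[t-R',t]$ contains no error time. Then $S_s-S_{s-1}=d_s^m$ for $s\in(t-R',t]$. By (12), $S_{s-1}+d_s^k\le S_t<H_t^k$ for all these $s$. Hence $H_t^k=H_{t-R'}^k$, and $t$ is $(k,R',Q)$-stale. Counting and using Lemma 2,
$$P(G)\le(R'+1)\,\underline P_\epsilon+(R'/Q)\,E[d_0^k;\,d_0^k\ge Q].$$
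By **A1** and (10), $\sqrt{d_0^k}$ has an exponential moment that is bounded uniformly in $\epsilon\le1$. So the last term is at most $e^{-c\epsilon^{-3}}$ for small $\epsilon$. Since $R'=O(\epsilon^{-8})$, the first assertion follows.

For the last assertion, choose $k\neq m$ to minimize $\operatorname{ess\,sup}|\delta_0^k|^2$, and use this number as $u_*$. For large $J$, every $y_j$ is at least $u_*$. Then $P(G_1)=1$ and all $z_j=1$, so **A3** is not needed. The same three steps give the bound for every $I>u_*$. •

**Proof of Theorem 3:** We use two published inequalities.

- Harris's inequality [13]: two events that are decreasing in independent real random variables satisfy $P(B\cap B')\ge P(B)P(B')$.
- Royen's Gaussian correlation inequality [14]: the same holds for two closed convex sets, symmetric about the origin, under a centered Gaussian law.

The events in **A3** are decreasing in the $|\delta_s^k|$ in case (a), and in the $W_s$ in case (c). They are symmetric and convex in case (b). So **A3** holds with $\kappa=1$.

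For **A2**, put $\ell=\lceil\sqrt T\rceil$. In cases (b) and (c), modify each $\delta^k_t$ by replacing $W_{t-j}$ with zero for $|j|>\ell$. In case (a) make no change. Let $\tilde Y$ be the resulting window average.

Choose $\eta>0$ with $(\sqrt{u_j}+2\eta)^2\le u_j+h$ for all $j$. Let $B$ be the event that $\big|\sqrt{Y^k_t}-\sqrt{\tilde Y_t}\big|>\eta$ for some $t\in[1,T]$. For large $T$ this event is empty in case (a), and also in case (c), by uniform continuity. In case (b) the discarded terms are Gaussian with variance $O(e^{-c\ell})$. In every case $T^{-1}\log P(B)\to-\infty$.

Delete $\ell+N$ points from each end of $L_j$, to obtain $L_j'$. The values of $\tilde Y$ on different $L_j'$ are independent. So the left side of (8) is at most
$$P(B)+\prod_jP\Big(\sqrt{\tilde Y}\le\sqrt{u_j}+\eta\text{ on }L_j'\Big)\le P(B)+\prod_j\Big(P(Y^k\le u_j+h\text{ on }L_j')+P(B)\Big).$$
By (5), the $j$-th factor is at most $e^{-c_j|L_j|+o(T)}$. This proves **A2**.

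For a minimal system and $u<\max Y_0^k$, the set $\{Y_0^k>u\}$ is open and nonempty. Every orbit visits it within a bounded time, so $\gamma^k(u)=\infty$. For $u\ge\max Y_0^k$ we have $\gamma^k(u)=0$. Hence $I_N^k=\max Y_0^k$. In (8), either the left side vanishes or $\sum_j c_j|L_j|$ is bounded independently of $T$. So **A2** holds. •

**Proof of Theorem 4:** Write $\gamma_N(u)$ for $\gamma^k(u)$ with window $N$. If $|\delta^k_t|^2\le u$ for $T+N$ consecutive steps, then $Y^k_t\le u$ for $T$ steps. Hence $\gamma_N\le\gamma_0$ and $I_N^k\le I_0^k$.

Let $T$ be a multiple of $N+1$. If $Y^k\le u$ on $[1,T]$, then $\sum_{t=1}^T|\delta_t^k|^2\le uT$. Since the rate $\gamma_N(u)$ is a limit, $\gamma_N(u)\ge\Gamma(u)$.

Conversely, fix $u'<u$ and $\ell\geq1$, and cut time into blocks of length $\ell$. If $\sum|\delta_t^k|^2\le u'\ell$ on each block, then
$$Y_t^k\le u'\Big(1+\frac{2\ell}{N+1}\Big)\le u$$
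for large $N$. These block events are positively correlated, by [13] or [14]. So, for large $N$,
$$\gamma_N(u)\le-\frac1\ell\log P\Big(\sum_{t=1}^\ell|\delta_t^k|^2\le u'\ell\Big).$$
Thus $\limsup_N\gamma_N(u)\le\Gamma(u')$. As $\Gamma$ is monotone, $\gamma_N(u)\to\Gamma(u)$ for almost every $u$.

The integrands in (7) are dominated by
$$1-P(|\delta_0^k|^2\le u)^{2/n}\le2P(|\delta_0^k|^2>u),$$
which is integrable. By the ergodic theorem, $\Gamma(u)=0$ for $u>D$. Dominated convergence completes the proof. •
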